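# A Short Proof of Polynomial Identification of Substitutable Context-free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clark and Eyraud (2007) proved that their algorithm SGL learns the substitutable context-free languages from positive data, with polynomial update time and a small characteristic set. We give a simpler proof for the same algorithm. Both inclusions between the hypothesis and the target follow from one two-line lemma, so no derivation tree is taken apart and no normal form for the target is needed. The characteristic set is obtained by applying each production once, with no canonical context attached to any non-terminal. The bound on its length is then a matter of addition, and the bound on its cardinality improves from $|P|$ to $|P|-|V|+1$, which is tight.

**Keywords:** grammatical inference, context-free languages, substitutability, positive data, characteristic sets

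## 1. Introduction

Much work on the inference of context-free grammars goes back to a proposal of Harris (1954): strings found in the same surroundings should be treated alike. Clark and Eyraud (2007) isolated the languages for which one shared context justifies this treatment, and called them *substitutable*. Their Theorem 9 says that the context-free ones can be polynomially identified in the limit. In this paper we reprove that theorem from the definitions.

The usual proof has three parts. An induction on derivations of the hypothesis shows that it stays inside the target. A characteristic set is assembled from a least string and a least context for each non-terminal of the target. Finally, derivations of the target are simulated in the hypothesis. A bound on the length of the examples needs a further argument about shortest contexts.

We simplify this in two ways. First, we read a production as an inclusion between languages. The congruence classes of the target satisfy the inclusions of the hypothesis, and the languages of the learned non-terminals satisfy the inclusions of the target. Each of these facts takes a line to check, and together they give equality of the two languages. Secondly, we make each example by a single substitution in an earlier one. The two strings to be compared then share a context automatically, and no context has to be found or measured.

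Section 5 compares this argument with the later, streamlined versions of the original proof, and says which ingredients are inherited.

## 2. Definitions

We write $\Sigma$ for a finite alphabet, $\lambda$ for the empty string, and $Sub(S)$ for the set of nonempty substrings of members of $S$. Strings are ordered by length and then lexicographically, so that $u\preceq v$ implies $lur\preceq lvr$. The *size* of a set or sequence of strings is the sum of their lengths.

**Definition 1 (Grammar)** *A context-free grammar $G=\langle\Sigma,V,P,I\rangle$ has a finite set $V$ of non-terminals, a start symbol $I\in V$, and a finite set $P$ of productions $N\to\alpha$, where $N\in V$ and $\alpha\in(\Sigma\cup V)^+$. Each production permits the steps $\gamma N\delta\Rightarrow\gamma\alpha\delta$, and $\mathcal L(G)=\{x\in\Sigma^+ : I\overset{*}{\Rightarrow}x\}$.*

As in Clark and Eyraud (2007), right-hand sides are nonempty. A grammar is *reduced* if each of its symbols occurs in some derivation of a terminal string from $I$. Any grammar for a nonempty language becomes reduced when useless symbols and productions are deleted. The *size* of $G$ is $|G|=\sum_{(N\to\alpha)\in P}(1+|\alpha|)$. The *thickness* $\tau$ of a reduced grammar is the least number such that every non-terminal derives a terminal string of length at most $\tau$ (Wakatsuki and Tomita, 1993).

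A pair $(l,r)$ is a *context* of $u$ in $L$ if $lur\in L$. We write $u\doteq_L v$ if $u$ and $v$ have a common context in $L$, and $[u]$ for the set of strings that have exactly the same contexts in $L$ as $u$. These congruence classes satisfy

$$[u][v]\subseteq[uv], \tag{1}$$

since for $u'\in[u]$ and $v'\in[v]$ we have $lu'v'r\in L\iff luv'r\in L\iff luvr\in L$.

**Definition 2 (Substitutability)** *We call $L$ substitutable if $[u]=[v]$ whenever $u,v$ are nonempty and $u\doteq_L v$.*

Imposing the condition on $\lambda$ as well would give a smaller class, so our result covers that reading too.

### 2.1 Learning

A *presentation* of $L$ is an infinite sequence whose set of terms is $L$. A learner reads it one term at a time and outputs a grammar after each term.

**Definition 3 (Identification in the limit; Gold, 1967)** *A learner identifies $L$ in the limit if, on every presentation of $L$, its output is eventually constant and generates $L$.*

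**Definition 4 (Characteristic set)** *Suppose that a grammar $G_S$ is assigned to each finite sample $S$. A finite set $C\subseteq L$ is characteristic for $L$ if $\mathcal L(G_S)=L$ for every finite $S$ with $C\subseteq S\subseteq L$.*

The criterion of de la Higuera (1997) asks for polynomial running time and a polynomial characteristic set. As Clark and Eyraud explain, the size of this set cannot be polynomial in $|G|$ alone, because the substitutable language $\{a^{2^n}\}$ has a grammar of size $O(n)$. Their theorem provides polynomial time and a characteristic set of at most $|P|$ strings. They add that the set has polynomial size if thickness is admitted as a parameter, or if some sample of polynomial size is *structurally complete*, meaning that derivations of its strings together use every production. We shall obtain all of these bounds.

## 3. Algorithm

We recall the algorithm SGL of Clark and Eyraud, which we use unchanged.

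**Definition 5 (Substitution graph)** *The substitution graph of a finite set $S\subseteq\Sigma^+$ has node set $Sub(S)$ and joins $u$ to $v$ when $u\doteq_S v$. The connected component of $u$ is written $\lceil u\rceil$.*

### 3.1 The Grammar of a Sample

The non-terminals of $G_S$ are the components of this graph. Its productions are

$$\lceil a\rceil\to a\quad(a\in\Sigma\cap Sub(S)),\qquad\qquad \lceil uv\rceil\to\lceil u\rceil\lceil v\rceil\quad(u,v\neq\lambda,\ uv\in Sub(S)).$$

The members of $S$ share the context $(\lambda,\lambda)$, so they lie in one component, which is the start symbol. For $S=\emptyset$ we take a grammar with no productions.

SGL starts with the hypothesis $G_\emptyset$. When it reads a string that its hypothesis does not generate, it replaces the hypothesis by $G_S$, where $S$ is the set of all strings read so far. Otherwise it keeps the hypothesis.

As in the original proof, characteristic sets refer to the construction $S\mapsto G_S$. The sequential learner may still hold an older grammar when the last member of such a set arrives (see Eyraud et al., 2016), and we allow for this in Section 4.2.2.

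### 3.2 An Example

**Example 1** *For $S=\{c,acb,acd\}$ the components are $S$, $\{a\}$, $\{b,d\}$, $\{ac\}$ and $\{cb,cd\}$. The productions are*

$$\lceil c\rceil\to c\mid\lceil a\rceil\lceil cb\rceil\mid\lceil ac\rceil\lceil b\rceil,\quad \lceil ac\rceil\to\lceil a\rceil\lceil c\rceil,\quad \lceil cb\rceil\to\lceil c\rceil\lceil b\rceil,\quad \lceil a\rceil\to a,\quad \lceil b\rceil\to b\mid d,$$

*and the language generated is $\bigcup_{n\ge0}a^nc\{b,d\}^n$.*

### 3.3 Running Time

Let $n$ be the size of the data read. There are at most $n^2$ ways to write a sample string as $lur$ with $u\ne\lambda$. Comparing these in pairs gives the graph, and a graph search gives its components. Each node contributes at most $n$ productions, so $G_S$ is built in polynomial time. It is in Chomsky normal form, for which membership is decidable in time polynomial in the grammar size and the string length (Younger, 1967). Each update of SGL therefore takes time polynomial in $n$.

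## 4. Proof

The empty language is generated by the initial hypothesis and has the empty characteristic set. Every other target is covered by the following statement.

**Theorem 6** *Let $G=\langle\Sigma,V,P,I\rangle$ be a reduced context-free grammar of thickness $\tau$ whose language $L$ is substitutable. Then SGL identifies $L$ in the limit with polynomial update time. Moreover, $L$ has a characteristic set of at most $|P|-|V|+1$ strings, each of length at most $|G|\tau$.*

Both halves of the proof use one classical observation. Let $f$ assign a language to each symbol of a grammar, and put $f(X_1\cdots X_k)=f(X_1)\cdots f(X_k)$. Call $f$ a *solution* of the grammar if $a\in f(a)$ for each letter $a$, and $f(\alpha)\subseteq f(N)$ for each production $N\to\alpha$.

**Lemma 7** *If $f$ is a solution of a grammar $H$ with start symbol $J$, then $\mathcal L(H)\subseteq f(J)$.*

**Proof** A step $\gamma N\delta\Rightarrow\gamma\alpha\delta$ can only shrink the value of $f$, since $f(\gamma)f(\alpha)f(\delta)\subseteq f(\gamma)f(N)f(\delta)$. So $x\in\mathcal L(H)$ gives $x\in f(x)\subseteq f(J)$. ■

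### 4.1 Proof that the Target Contains the Hypothesis

**Lemma 8** *If $S$ is a finite subset of $L$, then $\mathcal L(G_S)\subseteq L$.*

**Proof** We may assume that $S$ has a member $s$. Put $f(a)=\{a\}$ and $f(\lceil u\rceil)=[u]$. This is well defined because, by substitutability, adjacent nodes have the same class. It is a solution of $G_S$ by (1) and because $a\in[a]$. Lemma 7 gives $\mathcal L(G_S)\subseteq[s]$, and $[s]\subseteq L$ because $(\lambda,\lambda)$ is a context of $s$. ■

### 4.2 Proof that the Hypothesis Contains the Target

#### 4.2.1 Applying Each Production Once

For each symbol $X$ of $G$, let $w(X)$ be the least terminal string that it derives, so that $w(a)=a$ for a letter. Put $w(X_1\cdots X_k)=w(X_1)\cdots w(X_k)$.

Start a list with the single entry $I$. As long as some unused production $N\to\alpha$ has its left side in an entry, choose one such entry $\gamma N\delta$, append $\gamma\alpha\delta$ to the list, and declare the production used. Let

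$$C=\{w(\beta):\beta\text{ is in the list}\}.$$

**Lemma 9** *We have $w(I)\in C\subseteq L$, and $w(N)\doteq_C w(\alpha)$ for each production $N\to\alpha$. The set $C$ has at most $|P|-|V|+1$ strings, each of length at most $|G|\tau$.*

**Proof** Each entry $\beta$ satisfies $I\overset{*}{\Rightarrow}\beta\overset{*}{\Rightarrow}w(\beta)$, so $w(I)\in C\subseteq L$. The symbols in the finished list include $I$ and are closed under passing from the left side of a production to its right side. As $G$ is reduced, every production has therefore been used. The two entries involved in using $N\to\alpha$ give $w(N)$ and $w(\alpha)$ the common context $(w(\gamma),w(\delta))$.

Using $N\to\alpha$ increases the greatest length of an entry by less than $|\alpha|$. So each entry has at most $|G|$ symbols, and its image has length at most $|G|\tau$.

Finally, for each $N\in V$ take a derivation $N\Rightarrow\alpha\overset{*}{\Rightarrow}w(N)$. Replacing the part derived from each symbol $X$ of $\alpha$ by $w(X)$ shows that $w(\alpha)\preceq w(N)$, and minimality forces equality. The entry made with this production thus has the same image as an earlier entry. So at least $|V|$ of the $|P|+1$ entries add nothing to $C$. ■

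**Example 2** *Take the productions $I\to c\mid aIB$ and $B\to b\mid d$, for which $w(I)=c$ and $w(B)=b$. One possible list is $I,\ c,\ aIB,\ aIb,\ aId$. Its image is $\{c,acb,acd\}$, the sample of Example 1.*

#### 4.2.2 Convergence

For $u\in Sub(S)$, let $D(u)$ be the set of terminal strings derived from $\lceil u\rceil$ in $G_S$. The productions of $G_S$ give $a\in D(a)$ and $D(u)D(v)\subseteq D(uv)$. Repeating the latter, for nonempty strings $u_i$ we have

$$D(u_1)\cdots D(u_k)\subseteq D(u_1\cdots u_k)\qquad\text{whenever }u_1\cdots u_k\in Sub(S). \tag{2}$$

Also $D(s)=\mathcal L(G_S)$ for each $s\in S$. Taking the $u_i$ to be the letters of $s$ shows that $S\subseteq\mathcal L(G_S)$.

**Lemma 10** *If $S$ is finite and $C\subseteq S\subseteq L$, then $L\subseteq\mathcal L(G_S)$.*

**Proof** Every symbol $X$ of $G$ occurs in the list, so $w(X)\in Sub(S)$ and we can put $f(X)=D(w(X))$. Then $a\in f(a)$ for each letter $a$. For a production $N\to\alpha$, Lemma 9 puts $w(N)$ and $w(\alpha)$ in one component, so by (2)

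$$f(\alpha)\subseteq D(w(\alpha))=D(w(N))=f(N).$$

Thus $f$ is a solution of $G$, and Lemma 7 gives $L\subseteq D(w(I))=\mathcal L(G_S)$. ■

**Proof of Theorem 6** Lemmas 8 and 10 show that $C$ is characteristic. Its bounds are in Lemma 9, and the time bound is in Section 3.3.

Each hypothesis of SGL generates a subset of $L$ that includes all the strings read so far, and a correct hypothesis is never replaced. Suppose that all of $C$ has been read and the hypothesis is still incorrect. Then it omits a string of $L$, which must be yet to come. At the latest when that string arrives, SGL rebuilds its hypothesis from a sample containing $C$. The result is correct and hence final. ■

## 5. Discussion

Theorem 6 contains the bounds listed in Section 2.1. Since $|V|\geq1$, the set $C$ has at most $|P|$ strings, and its size is at most $|P||G|\tau$. Every non-terminal derives a substring of some member of any structurally complete sample, so $\tau$ is at most the size of that sample. If such a sample has polynomial size, then so does $C$.

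The count $|P|-|V|+1$ cannot be lowered. The productions $N_1\to N_2,\ \dots,\ N_{m-1}\to N_m$ and $N_m\to a_1\mid\cdots\mid a_k$, with start symbol $N_1$, generate the substitutable language $\{a_1,\dots,a_k\}$. Here $|P|-|V|+1=k$, and all $k$ strings are needed because $G_S$ produces only letters that occur in $S$.

### 5.1 Related Work

The algorithm, the division into two inclusions, the strings $w(N)$, and the aim of placing $w(N)$ and $w(\alpha)$ in one component are all due to Clark and Eyraud (2007). So is the invariant behind Lemma 8, that a learned non-terminal stays within one congruence class. They also apply $w$ to sentential forms when studying reduction systems (their Lemma 18). Their main proof rests on four lemmas about derivations (10, 11, 13 and 14), three of them proved by separate inductions. Lemma 7 and the inclusions (1) and (2) take the place of all four.

The shortest later proofs that we know descend from Yoshinaka (2008), who uses one non-terminal per substring and proves a bound in terms of thickness. General accounts are given by Yoshinaka (2015) and Clark and Yoshinaka (2016). A recent version, for a typed generalization, is the revised text of Kuriyama (2014). It proves soundness by induction on derivation trees, and completeness by simulation from canonical yields and minimal contexts. Kuriyama (2026a) argues soundness by sending each learned non-terminal to its class, as we do. Kuriyama (2026b, Appendix D) isolates the local condition needed for simulation and concludes by induction on target derivations.

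Our argument makes three savings over these treatments.

1. Soundness and completeness no longer need an induction each. The chain of inclusions in Lemma 7 serves for both.
2. No context is assigned to a non-terminal, so there is no order on contexts and no estimate of shortest contexts. The list supplies the examples, their shared contexts and their lengths together.
3. One can shorten the usual simulation by first putting the target in Chomsky normal form, but size and thickness must then be tracked through the conversion, and the count no longer refers to the given productions. Lemma 10 handles unit productions and long productions of the given grammar in the same line.

For many grammars our set coincides with that of Clark and Eyraud. The gain lies in how it is obtained and bounded.

Both of our tools have precedents. Lemma 7 is the easy half of the description of context-free languages as least solutions (Ginsburg and Rice, 1962). Kanazawa and Yoshinaka (2017, 2023) use such solutions, under the name of pre-fixed points, in distributional learning with membership queries. Making each example by one change to an earlier one resembles the baseline method of software testing (Watson and McCabe, 1996), where the number of tests is the cyclomatic number of a graph. We have not seen the list construction, or the use of Lemma 7 in both directions, in an earlier proof of this theorem.
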